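# How Many Deliveries Does a Distributionally Robust Advance Purchase Contract Need?

Claude

*Autonomous unpublished manuscript*

An advance purchase contract fixes every delivery before any demand is seen. We ask how many deliveries it should schedule when each carries a fixed cost and only the mean and variance of the demands are known. The system is stationary and uncapacitated, allows backlogging and starts empty. Suppose first that the demands may be arbitrarily correlated and that the low point of Scarf's two-point distribution is positive. Then a number of deliveries logarithmic in the horizon $T$ attains exactly the worst-case cost of the best unrestricted contract. We also determine the optimal number of deliveries up to an additive constant, uniformly in $T$ and in the fixed cost. Suppose instead that the demands are uncorrelated and possibly negative, and let $T$ grow with the fixed cost held constant. Then almost every optimal cycle starting in a period $t$ has length close to $2\ell_0^{2/3}t^{1/3}$, where $\ell_0$ is the classical economic order cycle. This law does not involve the variance. Under the same assumptions and a constant positive fixed cost, the linear decision rule approximation schedules on the order of $T^{2/3}$ and $T^{5/6}$ deliveries, whereas the optimal orders are $\log T$ and $T^{2/3}$.

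*Keywords*: Inventory management; distributionally robust optimization; economic order quantity.

## 1. Introduction

A buyer who signs an advance purchase contract must settle the delivery calendar as well as the quantities. Each shipment has to be dispatched, inspected and received, so a short calendar is valuable. When demand is known, the economic order quantity (EOQ) formula says that deliveries should be evenly spaced, and their number is proportional to the horizon.

Xue et al. (2023) study advance purchase contracts when only the means and variances of the demands are known. They point out that a fixed ordering cost can be appended to their exponentially large conic program, but they do not examine its effect. We ask what replaces the EOQ formula in their model.

The question cannot be answered one period at a time. Batching creates a surplus just after a delivery and a shortage just before the next. To exploit both, nature must make cumulative demand low in one period and high a few periods later, and the variance constraints limit how often it can do so. Our contributions quantify this effect.

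- For arbitrarily correlated demands, and when Scarf's low demand is positive, we show that batching is free down to logarithmically many deliveries. We give the optimal number of deliveries, for every fixed cost and horizon, up to an additive constant (Theorem 1). The result also holds when demands must be non-negative.
- For uncorrelated demands and a constant fixed cost, we derive a cube-root law for the optimal cycles as the horizon grows, with exact constants (Theorem 2).
- In both settings, we show that the `L`-conservative approximation of Xue et al. (2023) lets nature choose a new distribution in every period. As a result, it overstates the number of deliveries by a factor that grows polynomially with the horizon (Proposition 2).

### 1.1. Literature review

Deterministic lot sizing goes back to Harris (1913) and Wagner and Whitin (1958). Fixing all dates and quantities in advance under random demand is the static strategy of Bookbinder and Tan (1988). For a known distribution it reduces to a shortest path problem (Vargas 2009), because the expected cost separates across cycles. The worst-case cost studied here does not separate.

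Robust models with fixed ordering costs include Bertsimas and Thiele (2006), Solyalı et al. (2016) and Chen et al. (2023). They use uncertainty sets, as do the closed-form static plans of Mamani et al. (2017). Zhang et al. (2016) and Jia et al. (2026) choose delivery dates under moment ambiguity, but their quantities adapt to demand. Xin and Goldberg (2022) study adaptive ordering when demand itself is a martingale. We know of no earlier result on the growth of the number of deliveries in the model of Xue et al. (2023).

Several of our tools are borrowed. Two-point distributions and quadratic majorants come from Scarf (1958) and Gallego and Moon (1993). Section 2.1 uses the dual problem and the single-breakpoint scenarios of Xue et al. (2023); see Mak et al. (2015) for a related treatment of marginal moments. Section 2.2 starts from a greedy vector of a supermodular function, as in Shapley (1971). The martingales in Section 3 are discrete relatives of martingales with prescribed absolute value (Protter and Sharpe 1979, Émery 1989). The conservatism of period-wise worst cases is discussed by Gorissen and den Hertog (2013).

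Section 2 treats arbitrary correlation, Section 3 uncorrelated demands and Section 4 the conservative approximation. Three technical proofs are in the appendix.

**Notation:** We write $[T]=\{1,\dots,T\}$, and intervals of periods contain integers only. For a sequence $X$ and a set $A$, we let $X(A)=\sum_{t\in A}X_t$. The number of non-zero entries of $\boldsymbol x$ is $\|\boldsymbol x\|_0$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $(c,h,b,\mu,\sigma)$, and $C$ may change from line to line.

## 2. Mean-variance inventory model with a fixed ordering cost

Let $c,h,b>0$ be the unit ordering, holding and backlogging costs. The inventory is initially empty. A contract is a vector $\boldsymbol x\in\mathbb R^T_+$, which we identify with its non-decreasing cumulative orders $X_t=x_1+\dots+x_t$. The cumulative demand is $D_t=\xi_1+\dots+\xi_t$. The set $\mathcal P$ contains all distributions on $\mathbb R^T$ under which each $\xi_t$ has mean $\mu>0$ and variance $\sigma^2>0$. The worst-case expected cost is

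$$f(\boldsymbol x)=cX_T+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\sum_{t=1}^T\big[h(X_t-D_t)+(h+b)(D_t-X_t)^+\big].$$

With a cost $K\ge0$ per delivery, the buyer solves

$$F(K)=\min_{\boldsymbol x\ge\boldsymbol 0}\ f(\boldsymbol x)+K\|\boldsymbol x\|_0. \tag{1}$$

The minimum exists because $f$ is continuous and coercive and $\|\cdot\|_0$ is lower semicontinuous.

Put $\theta=h/(h+b)$ and $v=\sqrt{\theta(1-\theta)}$. Scarf's low and high demands are

$$L=\mu-\sigma\sqrt{h/b},\qquad H=\mu+\sigma\sqrt{b/h}.$$

Their midpoint is $q=(H+L)/2$, and their half-distance is $d=(H-L)/2=\sigma/(2v)$. We also need an intermediate level

$$M=L+2d\rho,\qquad \rho=e^{-q/(2d)}.$$

Finally, let $t_1=\min\{T,\max\{1,\sqrt K\}\}$, $t_2=\min\{T,\max\{1,\sqrt{KT}\}\}$ and

$$N(K,T)=\frac{\log(t_2/t_1)}{\log(H/L)}+\frac{\log(T/t_2)}{\log(H/M)}.$$

**Theorem 1 (Logarithmic law).** *Suppose that $L>0$. There is a constant $C$, depending only on $(c,h,b,\mu,\sigma)$, such that the following hold for every $T$.*

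*(i) The least number of deliveries among the minimizers of $f$ is within $C$ of $\log T/\log(H/M)$.*

*(ii) For every $K>0$, both $(F(K)-F(0))/K$ and the number of deliveries of every minimizer of Problem (1) are within $C$ of $N(K,T)$.*

*The same statements hold if $\mathcal P$ is restricted to non-negative demands.*

The condition $L>0$ holds, for instance, when $b\ge h$ and $\sigma<\mu$. For a constant $K>0$,

$$N(K,T)=\frac12\left(\frac1{\log(H/L)}+\frac1{\log(H/M)}\right)\log T+O_K(1).$$

**Managerial insight:** The leading term depends on neither $K$ nor $c$. If $h=b$ and $\mu=2\sigma$, about $1.83\log T$ deliveries suffice for exact optimality in $f$. Any constant positive fixed cost lowers the coefficient to about $1.37$.

Since $0\le F(K)-F(0)\le KT$, the theorem is trivial for bounded $T$. For the rest of this section we assume that $L>0$ and that $T$ exceeds a constant depending only on $(c,h,b,\mu,\sigma)$. Note that $L>0$ gives $q>d$, so $\rho<0.61$.

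### 2.1. Worst-case demand distribution

Let $k_t=T-t+1$, let $n_t(A)=|A\cap[t,T]|$, and let $A_j$ be the set of the last $j$ periods. Thus $n_t(A_j)=\min\{j,k_t\}$.

Given small weights $\nu_1,\dots,\nu_T\ge0$, let $J$ be the random integer with mass $\theta$ at $T$, additional mass $\nu_j$ at each $j\in[T]$, and the remaining mass at $0$. Let $\bar\mu_t$ and $\bar\sigma_t$ be the mean and standard deviation of $\min\{J,k_t\}$. Define

$$\alpha_t=\mu-\frac{\sigma\bar\mu_t}{\bar\sigma_t},\qquad \beta_t=\frac{\sigma}{2\bar\sigma_t},\qquad g(A)=\sum_{t=1}^T\big[\alpha_tn_t(A)+\beta_tn_t(A)^2\big],\qquad G=\max_{j\in[T]}\frac{g(A_j)}j.$$

**Lemma 1.** *The weights can be chosen so that:*

*(a) $\sum_jj\nu_j=c/(h+b)$ and $\sum_j\nu_j=O(1/T)$;*

*(b) $\alpha_t=L+O(1/T)$ and $k_t\beta_t=d+O(1/T)$, uniformly in $t$;*

*(c) every $j$ with $\nu_j>0$ attains $G$, and every $j$ that attains $G$ equals $\rho T+O(\sqrt T)$.*

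Fix such weights. The demands

$$\xi_t=\alpha_t+2\beta_t\min\{J,k_t\} \tag{2}$$

are positive, and each has mean $\mu$ and variance $\sigma^2$. They provide the lower bound in the next lemma.

**Lemma 2.** *There is a number $f_\star$ with the following properties.*

*(a) If $X(A)\ge g(A)$ for all $A\subseteq[T]$, with equality for $A=[T]$, then $f(\boldsymbol x)\le f_\star+c(X_T-G)$.*

*(b) There are a constant $c_1>0$ and numbers $L',M',H'$ within $O(T^{-1/2})$ of $L,M,H$ such that every contract satisfies*

$$f(\boldsymbol x)\ge f_\star+c_1\sum_{t\le T/4}\Big[(X_t-H't)^++(L't-X_t)^++\frac1T(M't-X_t)^+\Big].$$

*Proof.* For every $A$ and $\boldsymbol\xi$,

$$D(A)=\sum_tn_t(A)\xi_t=g(A)+\sum_t\frac{(\xi_t-\alpha_t)^2}{4\beta_t}-\sum_t\frac{(\xi_t-\alpha_t-2\beta_tn_t(A))^2}{4\beta_t}. \tag{3}$$

The first sum on the right has the same expectation $\Gamma$ under every distribution in $\mathcal P$. Set

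$$f_\star=cG+hg([T])-h\mu\sum_tt+(h+b)\Gamma.$$

Since $\sum_t(D_t-X_t)^+=\max_A\{D(A)-X(A)\}$, dropping the last sum in (3) proves (a).

For (b), use the demands (2). The last sum in (3) then vanishes at $A=A_J$. Moreover, $\sum_t(D_t-X_t)^+=D(A_J)-X(A_J)+W$, where

$$W=\sum_{t\in A_J}(X_t-D_t)^++\sum_{t\notin A_J}(D_t-X_t)^+.$$

By Lemma 1 and $X(A_j)\le jX_T$,

$$(h+b)\,\mathbb E[g(A_J)-X(A_J)]\ge h\big(g([T])-X([T])\big)+c(G-X_T).$$

Hence $f(\boldsymbol x)\ge f_\star+(h+b)\mathbb EW$. Three disjoint events give the three terms in (b).

- With probability $\theta$ we have $J=T$, and all demands equal $H+O(1/T)$.
- With probability at least $(1-\theta)/2$ we have $J=0$, and all demands equal $L+O(1/T)$.
- With probability $\sum_j\nu_j\ge c/((h+b)T)$ we have $J=\rho T+O(\sqrt T)$. Then every $t\le T/4$ lies outside $A_J$ and has $\xi_t=\alpha_t+2\beta_tJ\ge M-O(T^{-1/2})$. □

Lemma 2(b) explains the two thresholds. Ordering a fixed fraction less than $Lt$ around period $t$ costs on the order of $t^2$. The corresponding penalty for $Mt$ is $t^2/T$. These exceed $K$ from about $t_1$ and $t_2$ onward.

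### 2.2. Contracts with few deliveries

Fix an $m$ that attains $G$, and let $t^\star=T-m\ge T/3$. Define

$$\gamma_t=2\sum_{\tau\le t}\beta_\tau,\qquad V_t=\sum_{\tau\le t}\alpha_\tau+\gamma_t\big(T-t+\tfrac12\big).$$

Let $X^\circ_t=V_t$ for $t\le t^\star$ and $X^\circ_t=G$ for $t>t^\star$. A *transfer* of size $\omega$ from $s$ to $t$ subtracts $\omega$ from coordinate $s$ of a sequence and adds it to coordinate $t$.

**Lemma 3.** *Let $X$ be obtained from $X^\circ$ by one transfer of size $\omega_{st}\in[0,\gamma_s]$ for each pair $s<t$ with $s\le t^\star$. Then $X$ satisfies the hypothesis of Lemma 2(a). Moreover, $V_{t^\star}\le G$, and $d/2\le V_t-V_{t-1}\le2H$ for $t\le t^\star$, where $V_0=0$.*

*Proof.* Let $z_s(A)$ be the number of periods after $s$ that are not in $A$. Adding the elements of $A$ from last to first gives

$$g(A)=\sum_{s\in A}\big[V_s-\gamma_sz_s(A)\big].$$

The terms with $s>t^\star$ sum to $g(A')$, where $A'=A\cap A_m$. Since $\alpha_t,\beta_t>0$ and $n_t(A')\le n_t(A_{|A'|})$, we have $g(A')\le g(A_{|A'|})\le G|A'|$. Therefore

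$$X^\circ(A)-g(A)\ge\sum_{s\in A,\ s\le t^\star}\gamma_sz_s(A).$$

The right side bounds the total size of the transfers that leave $A$, so $X(A)\ge g(A)$. Also, $X([T])=X^\circ([T])=g([T])$.

Next, $V_{t^\star}=g(A_{m+1})-g(A_m)\le G$. For $t\le t^\star$, Lemma 1 gives

$$V_t-V_{t-1}=\alpha_t+2\beta_t\big(k_t-\tfrac12\big)-\gamma_{t-1}=H-2d\log(T/k_t)+O(1/T).$$

Here $0\le2d\log(T/k_t)\le2d\log(T/m)=q+O(T^{-1/2})$, and $H-q=d$. □

**Proposition 1.** *For every $K\ge0$ there is a contract with $f(\boldsymbol x)\le f_\star+CK$ and $\|\boldsymbol x\|_0\le N(K,T)+C$.*

*Proof.* Let $r=\lfloor\eta T\rfloor$ for a small constant $\eta\in(0,1/10)$. We modify $X^\circ$ in three steps.

*Step 1 (periods up to $r$).* For $s\le r$, define

- $I_s=(s,t^\star-s]\cup(t^\star,T]$ and $P_s=L$ if $s<t_2$;
- $I_s=(s,t^\star-s]$ and $P_s=M$ if $s\ge t_2$.

Put $\varepsilon_s=s/T+T^{-1/2}$. Lemma 1 gives $\gamma_s=(2ds/T)(1+O(\varepsilon_s))$ and $V_s=Hs(1+O(\varepsilon_s))$. Since $H-2d=L$ and $H-2d(1-\rho)=M$, it also gives

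$$\underline V_s:=V_s+\sum_{\tau<s}\gamma_\tau-\gamma_s|I_s|=P_ss\,(1+O(\varepsilon_s)).$$

For small $\eta$ we have $0<\underline V_s\le V_s$.

Process $s=1,\dots,r$ in order. When $s$ is reached, its coordinate lies between $V_s$ and $V_s+\sum_{\tau<s}\gamma_\tau$. By making transfers of a common size $\omega_s\in[0,\gamma_s]$ to all periods of $I_s$, we can give it any value in $[\underline V_s,V_s]$. Starting from $X_0=0$, choose $X_s=X_{s-1}$ if $X_{s-1}\ge\underline V_s$, and $X_s=V_s$ otherwise. This is admissible and non-decreasing because $V$ is increasing.

If $s<s'$ are consecutive deliveries, then $V_s<\underline V_{s'}$, so

$$\log(s'/s)\ge\log(H/P_{s'})-C\varepsilon_{s'}.$$

For small $\eta$ the right side is at least $\frac12\log(H/M)$. The delivery dates thus grow at least geometrically, and the errors $\varepsilon_{s'}$ sum to $O(1)$. It follows that there are at most $N(K,T)+O(1)$ deliveries in $[t_1,r]$.

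*Step 2 (periods in $(r,t^\star]$).* After Step 1, these coordinates have the values

$$Y_t=V_t+\sum_{s\le\min\{r,\,t^\star-t\}}\omega_s.$$

Choose $\eta$ so small that $\gamma_r\le d/4$. By Lemma 3, the increments of $Y$ lie in $[d/4,2H]$. Also, $Y_{r+1}\ge X_r$ and $Y_{t^\star}\le G$.

Divide $[Y_{r+1},Y_{t^\star}]$ into $p=\lceil40H/(d\eta)\rceil$ cells of equal width $\Delta$. Since $\Delta$ is of order $T$, we have $\Delta\ge40H$. By continuity, there is a period $t_0$ such that the following operation preserves $\sum_tY_t$: round $Y_t$ down to a cell boundary for $t<t_0$, round it up for $t>t_0$, and give $t_0$ a suitable value between its two roundings. The resulting sequence $X$ is non-decreasing and takes at most $p+2$ values.

We show that admissible transfers produce this change. Let $e_t=X_t-Y_t$ and $\Sigma=\frac12\sum_t|e_t|$. We have $|e_t|\le\Delta$, and the negative $e_t$ precede the positive ones. The middle half of each cell contains at least $\Delta/(4H)-1$ of the $Y_t$. Each of these, except possibly $Y_{t_0}$, moves by at least $\Delta/4$. Therefore

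$$2\Sigma\ge\Big(\frac{p\Delta}{4H}-p-1\Big)\frac\Delta4\ge\frac{p\Delta^2}{20H}.$$

For $e_s<0<e_t$, transfer $|e_s|e_t/\Sigma$ from $s$ to $t$. These transfers produce the required change, and each has size at most $40H/p\le d\eta\le\gamma_r\le\gamma_s$.

*Step 3 (the two ends).* All periods after $t^\star$ have received the same amount, which is at most $\sum_{s<t_2,\,s\le r}\gamma_s$. This is zero if $t_2=1$, and it is $O(t_2^2/T)=O(K)$ otherwise. Thus $X$ is non-decreasing, it has at most $p+3$ deliveries after $r$, and Lemmas 2(a) and 3 give $f(\boldsymbol x)\le f_\star+CK$.

Finally, reset $X_t$ to zero for $t<\min\{t_1,r\}$. This changes nothing if $t_1=1$. Otherwise it raises $f$ by at most $\max\{h,b\}\sum_{t<\min\{t_1,r\}}V_t=O(t_1^2)=O(K)$. At most $N(K,T)+O(1)$ deliveries remain. □

With $K=0$, Proposition 1 and Lemma 2(b) show that $f_\star=F(0)$.

### 2.3. A matching lower bound

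The next lemma shows that a staircase with too few steps pays a penalty for leaving a cone.

**Lemma 4.** *Let $(P,Q)$ range over a compact subset of $\{0<P<Q\}$, and let $c_2>0$. There is a constant $C$, depending only on this set and on $c_2$, with the following property. If $K,w>0$, the integers $a<a'$ satisfy $a\ge\max\{1,\sqrt{K/w}\}$, and a contract has $k$ deliveries in $[a,a')$, then*

$$Kk+c_2w\sum_{a\le t<a'}\big[(X_t-Qt)^++(Pt-X_t)^+\big]\ge K\left(\frac{\log(a'/a)}{\log(Q/P)}-C\right).$$

*Proof of Theorem 1.* Let $K>0$. Apply Lemma 4 with $c_2=c_1/2$ to two disjoint ranges, omitting either if it is empty:

- $[t_1,t_2)\cap[1,T/4]$ with $(P,Q,w)=(L',H',1)$;
- $[t_2,T/4]$ with $(P,Q,w)=(M',H',1/T)$.

Truncation and rounding change the logarithms by $O(1)$. Removing the primes changes the bound by $O(KT^{-1/2}\log T)$. Lemma 2(b) therefore gives, for every contract,

$$\tfrac12\big(f(\boldsymbol x)-F(0)\big)+K\|\boldsymbol x\|_0\ge K\big(N(K,T)-C\big). \tag{4}$$

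Together with Proposition 1, this proves the claim about $F(K)$.

A minimizer of Problem (1) satisfies $f(\boldsymbol x)-F(0)+K\|\boldsymbol x\|_0\le K(N(K,T)+C)$, so $\|\boldsymbol x\|_0\le N(K,T)+C$. Subtracting this cost inequality from twice (4) gives $\|\boldsymbol x\|_0\ge N(K,T)-3C$. This proves (ii).

For (i), use Proposition 1 with $K=0$ and (4) with $K=1/T$. In both cases $t_1=t_2=1$.

Finally, restricting $\mathcal P$ to non-negative demands cannot increase $f$, and all our lower bounds use only the positive demands (2). □

## 3. Uncorrelated demands

Let $\mathcal P^\perp\subseteq\mathcal P$ contain the distributions with pairwise uncorrelated demands, and define $f^\perp$ and $F^\perp$ accordingly. As in Xue et al. (2023), these demands may be negative. We no longer assume $L>0$. In this section $K>0$ is fixed, and constants may depend on it.

The EOQ cycle with backlogging is $\ell_0=\sqrt{2K(h+b)/(hb\mu)}$. Define

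$$\ell^\star(t)=2\ell_0^{2/3}t^{1/3},\qquad N^\perp=\int_0^T\frac{\mathrm dt}{\ell^\star(t)}=\frac34\Big(\frac T{\ell_0}\Big)^{2/3},\qquad \Phi=c\mu T+\sigma\sqrt{hb}\sum_{t=1}^T\sqrt t.$$

**Theorem 2 (Cube-root law).** *As $T\to\infty$,*

$$F^\perp(0)=\Phi+O(\sqrt T),\qquad F^\perp(K)=\Phi+\big(\tfrac32+o(1)\big)KN^\perp.$$

*Every contract attaining $F^\perp(K)$ has $(1+o(1))N^\perp$ deliveries. For each $\varepsilon>0$, all but $o(N^\perp)$ of its delivery periods $t$ are followed by the next delivery after a time between $(1-\varepsilon)\ell^\star(t)$ and $(1+\varepsilon)\ell^\star(t)$.*

**Managerial insight:** The variance sets the safety stock and the dominant cost term, but it has no first-order effect on the calendar.

Let $S(t)=\mu t+(q-\mu)\sqrt t$ be Scarf's order level for $D_t$, viewed as a function of real $t\ge1$. Let $w_t=X_t-S(t)$. We will use the identity

$$(h+b)v^2\,\frac{\mu\ell^3}{32t}=\frac K2\Big(\frac\ell{\ell^\star(t)}\Big)^3. \tag{5}$$

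### 3.1. Conservative and progressive bounds

The upper bound offsets a surplus in one period against a shortage in a nearby period. Put $R_t=d\sqrt t$.

**Lemma 5.** *Let $\eta\in(0,1)$. Group some periods into disjoint pairs $s<t$, and give each pair a number $y$ with $|y|\le\eta R_s/8$. Put $w'_s=y$ and $w'_t=-y$ on each pair, and $w'=0$ elsewhere. Then*

$$f^\perp(\boldsymbol x)\le\Phi+c(X_T-\mu T)+(1+\eta)(h+b)v^2\sum_{\rm pairs}|y|\frac{t-s}s+\frac{h+b}2\sum_t\frac{(w_t-w'_t)^2}{R_t}.$$

*Proof.* Fix a distribution in $\mathcal P^\perp$. Let $U_t=(D_t-S(t))/R_t$ and $\vartheta=2\theta-1$. Then $\mathbb EU_t=\vartheta$ and $\mathbb EU_t^2=1$. For $s<t$,

$$\mathbb E(U_t-U_s)^2=8v^2\big(1-\sqrt{s/t}\big)\le4v^2\,\frac{t-s}s.$$

Let $B_t\in\{-1,1\}$ be the sign of $D_t-X_t$, with ties broken arbitrarily, and let $Z_t=B_t-U_t$. The holding and backlogging cost in period $t$ is $\frac{h+b}2(B_t-\vartheta)(R_tU_t-w_t)$. Since $\mathbb EZ_t^2=2-2\,\mathbb EB_tU_t$, its expectation equals

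$$\sigma\sqrt{hbt}+\frac{h+b}2\,\mathbb E\Big[-\frac{R_t}2Z_t^2-w_tZ_t\Big].$$

We have $-(w_t-w'_t)Z_t\le\frac14R_tZ_t^2+(w_t-w'_t)^2/R_t$. For a pair, $|B_t-B_s|=\frac12(B_t-B_s)^2$, and therefore

$$\mathbb E[-w'_sZ_s-w'_tZ_t]=y\,\mathbb E(B_t-B_s)\le\frac{|y|}2\Big[(1+\eta)\,\mathbb E(U_t-U_s)^2+\frac4\eta\,\mathbb E(Z_s^2+Z_t^2)\Big].$$

Since $2|y|/\eta\le R_s/4\le R_t/4$, every $\mathbb EZ_t^2$ has a non-positive total coefficient. Summing over the periods proves the lemma. □

The lower bound lets nature vary the probability of high demand as quickly as a martingale permits.

**Lemma 6.** *Let $p_t=\theta+\delta_t$, where $|\delta_t|\le\frac12\min\{\theta,1-\theta\}$. Suppose that*

$$\Big|\log\frac{p_{t+1}}{1-p_{t+1}}-\log\frac{p_t}{1-p_t}\Big|\le\log\Big(1+\frac1t\Big)\qquad\forall t<T. \tag{6}$$

*Then, for large $T$, every contract satisfies*

$$f^\perp(\boldsymbol x)\ge\Phi-(h+b)\sum_t\delta_tw_t-C\sum_t\sqrt t\,\delta_t^2-C\sqrt T.$$

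*Proof.* Let $u_t=\sigma\sqrt{t(1-p_t)/p_t}$ and $l_t=\sigma\sqrt{tp_t/(1-p_t)}$. By (6), both sequences are non-decreasing. Hence there is a martingale that starts at zero and lies in $\{-l_t,u_t\}$ at time $t$. Its zero mean forces it to equal $u_t$ with probability $p_t$, and its variance is $u_tl_t=\sigma^2t$. Its increments are therefore uncorrelated with variance $\sigma^2$, and we can take it to be $D_t-\mu t$.

Under this distribution,

$$\mathbb E(D_t-X_t)^+\ge p_t(\mu t+u_t-X_t)+(1-p_t)(\mu t-l_t-X_t)^+.$$

The expected holding and backlogging cost in period $t$ is thus at least

$$(h+b)\Big[\sigma\sqrt{tp_t(1-p_t)}-\delta_t(X_t-\mu t)\Big]+\frac b2\big(\mu t-C\sqrt T-X_T\big)^+.$$

Taylor's theorem gives $\sigma\sqrt{p_t(1-p_t)}\ge\sigma v+(q-\mu)\delta_t-C\delta_t^2$. The first term is therefore at least $\sigma\sqrt{hbt}-(h+b)\delta_tw_t-C\sqrt t\,\delta_t^2$. The second terms of the last $\lceil2c/b\rceil$ periods, added to $cX_T$, total at least $c\mu T-O(\sqrt T)$. □

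### 3.2. Optimal cycle lengths

*Proof of Theorem 2.* Choose $T_0$ so that $S$ is positive and increasing on $[T_0,\infty)$. Apply Lemma 5 without pairs to the contract with $X_t=0$ before $T_0$ and $X_t=S(t)$ afterwards. Together with Lemma 6 for $\delta=0$, this proves the formula for $F^\perp(0)$.

*Upper bound.* Fix $\eta\in(0,1)$, enlarge $T_0$ depending on $\eta$, and let $T_{i+1}=\lceil(1+\eta)T_i\rceil$. Cut each segment $[T_i,T_{i+1})\cap[T]$ into full cycles of length $\ell_i=4\lceil\ell^\star(T_i)/4\rceil$ and at most one shorter final cycle. Put $X_t=0$ before $T_0$, and $X_t=S(z)$ on a cycle with midpoint $z$. Then

$$w_t=\mu(z-t)+O(\ell_i/\sqrt{T_i}).$$

Pair the periods in the middle half of each full cycle by reflection in its midpoint. Pair the last quarter of each full cycle with the first quarter of the next full cycle in the segment, by reflection in their common boundary. On paired periods put $w'_t=\mu(z-t)$. Paired values are opposite, and the size condition of Lemma 5 holds for large $T_0$.

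Each full cycle contributes to $\sum|y|(t-s)$ at most

$$\sum_{u\in\{1/2,\,3/2,\,\dots,\,\ell_i/4-1/2\}}2u\big[\mu u+\mu(\ell_i/2-u)\big]=\frac{\mu\ell_i^3}{32}.$$

For large $T_0$ we have $\ell_i\le(1+\eta)\ell^\star(T_i)$. By (5), the fixed cost and the pair terms of a cycle then total at most $\frac32(1+\eta)^4K$. There are at most $(1+\eta)N^\perp+O_\eta(\log T)$ cycles.

Each segment has at most $2\ell_i$ unpaired periods. They add $O(\ell_i^3/\sqrt{T_i})=O(\sqrt{T_i})$ to the last sum in Lemma 5. The paired periods add $O(T^{1/6})$ to that sum in total, and the periods before $T_0$ add $O_\eta(1)$. Since $X_T-\mu T=O(\sqrt T)$,

$$F^\perp(K)\le\Phi+\tfrac32(1+\eta)^5KN^\perp+O_\eta(\sqrt T). \tag{7}$$

*Lower bound.* Fix any contract and $\eta\in(0,1)$. Split the window $[\eta T,T]$ into maximal intervals on which $X$ is constant. Split each interval into a *leading* piece of length at most $\bar\ell=\lceil2\ell^\star(T)\rceil$, followed by pieces of length exactly $\bar\ell$.

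On a piece with length $\ell$, midpoint $z$ and last period $\tau$, set

$$\delta_t=(1-T^{-1/2})\frac{v^2}\tau\chi(t-z),\qquad\chi(u)=\operatorname{sign}(u)\min\{|u|,\ \ell/2-|u|\}.$$

Set $\delta_t=0$ before the window. Then $|\delta_t|=O_\eta(T^{-2/3})$ and $|\delta_{t+1}-\delta_t|\le(1-T^{-1/2})v^2/t$, including across the boundaries of pieces. The derivative of $\log(p/(1-p))$ at $\theta$ is $v^{-2}$, so (6) holds for large $T$. Moreover, $\sum_t\sqrt t\,\delta_t^2=O_\eta(T^{1/6})$.

On each piece, $X$ is constant and $\delta$ is odd about $z$. In the window, $S'=\mu+O_\eta(T^{-1/2})$. Also, $\sum_t(t-z)\chi(t-z)=\ell^3/32+O(\ell^2)$. Hence, on each piece,

$$-\sum_t\delta_tw_t=\sum_t\delta_tS(t)=\frac{v^2\mu\ell^3}{32\tau}+O_\eta(\ell^2/T).$$

The errors sum to $O_\eta(T^{1/3})$. Write $r=\ell/\ell^\star(\tau)$ for the relative length of a piece. Lemma 6 and (5) give

$$f^\perp(\boldsymbol x)\ge\Phi+\frac K2\sum_{\rm pieces}r^3-O_\eta(\sqrt T),\qquad\text{while}\qquad\sum_{\rm pieces}r=(1-\eta^{2/3})N^\perp+O_\eta(1).$$

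Let $n_0$ count the deliveries before the window and $n_1$ the leading pieces. Then $\|\boldsymbol x\|_0$ is within one of $n_0+n_1$. For a leading piece we use

$$1+\tfrac12r^3-\tfrac32r=\tfrac12(r-1)^2(r+2)\ge(r-1)^2.$$

Every other piece has $r\ge2$, so that $\frac12r^3-\frac32r\ge\frac12r$. Consequently,

$$f^\perp(\boldsymbol x)+K\|\boldsymbol x\|_0\ge\Phi+\tfrac32(1-\eta^{2/3})KN^\perp+K\Lambda-O_\eta(\sqrt T), \tag{8}$$

where

$$\Lambda=n_0+\sum_{\rm leading}(r-1)^2+\frac12\sum_{\rm other}r.$$

Letting $T\to\infty$ and then $\eta\to0$ in (7) and (8) proves the formula for $F^\perp(K)$.

*Structure of minimizers.* For a minimizer, (8) now gives $\Lambda\le(\frac32\eta^{2/3}+o(1))N^\perp$. Since $1\le2r+4(r-1)^2$, we have $n_1\le9N^\perp$ for large $T$. By the Cauchy–Schwarz inequality,

$$\Big|n_1-\sum_{\rm pieces}r\Big|\le\sqrt{n_1\Lambda}+2\Lambda.$$

As $n_0\le\Lambda$ and $\eta$ is arbitrary, $\|\boldsymbol x\|_0=(1+o(1))N^\perp$.

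Finally, discard the last delivery, the deliveries before the window, those whose interval has more than one piece, and those whose leading piece has $|r-1|>\varepsilon/2$. At most $1+(2+4/\varepsilon^2)\Lambda$ deliveries are discarded. Each remaining delivery $t$ is followed by the next after $r\ell^\star(\tau)$ periods, and $\ell^\star(\tau)/\ell^\star(t)\to1$ uniformly. Letting $\eta\to0$ completes the proof. □

## 4. Quality of the conservative approximation

Let $\overline f_{\mathtt L}$ and $\overline f{}^\perp_{\mathtt L}$ be the `L`-conservative approximations in Theorems 4 and 10 of Xue et al. (2023). They can be described as follows. Each $(D_t-X_t)^+$ is replaced by the quadratic majorant in $\boldsymbol\xi$ with least expectation. The majorant may use only monomials whose expectations the ambiguity set fixes, so it must be separable for $\mathcal P$ and is unrestricted for $\mathcal P^\perp$.

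**Proposition 2.** *Each of these approximations equals $cX_T$ plus the sum of the $T$ single-period worst-case holding and backlogging costs. Fix $K>0$, and let $T\to\infty$. If $L>0$, every minimizer of $\overline f_{\mathtt L}(\boldsymbol x)+K\|\boldsymbol x\|_0$ has $\Theta(T^{2/3})$ deliveries. For all parameter values, every minimizer of $\overline f{}^\perp_{\mathtt L}(\boldsymbol x)+K\|\boldsymbol x\|_0$ has $\Theta(T^{5/6})$ deliveries.*

The table collects the growth rates for a constant $K>0$.

| Ambiguity set | Optimal contract | `L`-conservative contract |
|---|---|---|
| $\mathcal P$, with $L>0$ | $\log T$ | $T^{2/3}$ |
| $\mathcal P^\perp$ | $T^{2/3}$ | $T^{5/6}$ |

**Managerial insight:** The total worst-case cost grows like $T^2$ or $T^{3/2}$, so the surplus deliveries are a vanishing fraction of it. A small relative optimality gap therefore says little about whether a calendar is right.

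## 5. Conclusions

In a robust advance purchase contract, the optimal number of deliveries is governed by how quickly nature can switch between low and high cumulative demand. This gives a logarithmic law under arbitrary correlation when $L>0$, and an asymptotic cube-root law under zero correlation. We have not optimized the additive constant in Theorem 1. The lower bound in Theorem 2 uses negative demands, and we do not know whether the cube-root law persists without them.

# Appendix

## A. Omitted proofs

*Proof of Lemma 1.* Consider the compact set of all $\boldsymbol\nu\ge\boldsymbol0$ that are supported on $j\ge\rho T/2$ and satisfy $\sum_jj\nu_j=c/(h+b)$. On this set $\sum_j\nu_j=O(1/T)$, so $\bar\mu_t=k_t(\theta+O(1/T))$ and $\bar\sigma_t=k_t(v+O(1/T))$. Thus (a) and (b) hold for every such $\boldsymbol\nu$.

Choose $\boldsymbol\nu$ to maximize $\sum_t(\mu\bar\mu_t+\sigma\bar\sigma_t)$ over this set. The partial derivative of this function in $\nu_j$ is

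$$\sum_t\Big[\mu n_t(A_j)+\frac{\sigma}{2\bar\sigma_t}\big(n_t(A_j)^2-2\bar\mu_tn_t(A_j)\big)\Big]=g(A_j).$$

By the first-order conditions, every $j$ with $\nu_j>0$ maximizes $g(A_j)/j$ over $j\ge\rho T/2$.

By (b), uniformly in $j\in[T]$,

$$\frac{g(A_j)}j=L\Big(T-\frac{j-1}2\Big)+d\Big(\frac{j+1}2+j\sum_{k=j+1}^T\frac1k\Big)+O(1)=T\phi(j/T)+O(1),$$

where $\phi(u)=L+\frac12(d-L)u-du\log u$. We have $\phi'(u)=-q/2-d\log u$, so $\phi'(\rho)=0$. Also, $\phi''\le-d$ on $(0,1]$. Hence every maximizer over $[T]$ equals $\rho T+O(\sqrt T)$. In particular, it exceeds $\rho T/2$. The restricted maximum therefore equals $G$, which proves (c). □

*Proof of Lemma 4.* Let $\lambda=Q/P$. Partition $[a,a')$ into at most $k+1$ intervals $[s,s')$ on which $X$ is constant. Let $\Sigma_s$ be the part of the sum in the lemma that comes from $[s,s')$.

If $s'\le\lambda s$, then $K\log(s'/s)/\log\lambda\le K$. Otherwise, put $\zeta=(P(s'-1)-Qs)^+$. Combine the first term at period $s+i$ with the second term at period $s'-1-i$. Since $\zeta\le P(s'-1-s)$, this gives

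$$\Sigma_s\ge\sum_{i\ge0}\big(\zeta-(P+Q)i\big)^+\ge\frac{\zeta^2}{2(P+Q)}.$$

Also, $s'\le\lambda s+1+\zeta/P$. By the arithmetic–geometric mean inequality,

$$K\frac{\log(s'/s)}{\log\lambda}\le K+\frac{CK(1+\zeta)}s\le K+c_2w\Sigma_s+\frac{CK}s+\frac{CK^2}{ws^2}.$$

The left endpoints of intervals of this second kind grow at least geometrically with ratio $\lambda$, and all are at least $\max\{1,\sqrt{K/w}\}$. The last two terms therefore sum to $O(K)$. Summing over the intervals proves the lemma. □

*Proof of Proposition 2.* Let $a=1$ for $\mathcal P$ and $a=1/2$ for $\mathcal P^\perp$. For every $\lambda>0$,

$$(D_t-X_t)^+\le\frac{D_t-X_t}2+\frac\lambda4+\frac{(D_t-X_t)^2}{4\lambda}.$$

When $a=1$, we make this majorant separable by using $(D_t-\mu t)^2\le t\sum_{\tau\le t}(\xi_\tau-\mu)^2$. With the best $\lambda$, its expectation is Scarf's bound

$$\tfrac12\Big[\mu t-X_t+\sqrt{\sigma^2t^{2a}+(\mu t-X_t)^2}\Big].$$

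A two-point distribution of $D_t$ with mean $\mu t$ and variance $\sigma^2t^{2a}$ attains this bound, and the ambiguity set can realize it. Indeed, take $\xi_\tau=D_t/t$ for $\tau\le t$. When $a=1/2$, add a centered noise vector, independent of $D_t$, with covariance $\sigma^2(\mathbf I-\mathbf 1\mathbf 1^\top/t)$. Later demands can be chosen independently. This proves the first claim.

Now let $w_t=X_t-\mu t-(q-\mu)t^a$. Up to a term independent of $\boldsymbol x$, the objective is

$$K\|\boldsymbol x\|_0+cw_T+\Psi,\qquad\Psi=\frac{h+b}2\sum_t\Big[\sqrt{d^2t^{2a}-2\vartheta dt^aw_t+w_t^2}-dt^a+\vartheta w_t\Big],$$

where $\vartheta=2\theta-1$. Since $|\vartheta|<1$, the $t$-th summand is within constant factors of $\min\{w_t^2/t^a,|w_t|\}$. The target path $\mu t+(q-\mu)t^a$ is Lipschitz, and its slope is eventually bounded below by a positive constant. Following it with cycles of length $\lceil t^{a/3}\rceil$ gives an objective value of $O(T^{1-a/3})$.

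Suppose that $w_T=-y<0$. Then $y=O(T)$. Since $X$ is non-decreasing, $w_t\le-y/2$ in the last $\Omega(y)$ periods. Thus $\Psi=\Omega(y^3/T)$, and every contract satisfies $cw_T+\Psi/2\ge-O(\sqrt T)$. It follows that a minimizer has

$$k:=\|\boldsymbol x\|_0=O(T^{1-a/3})\qquad\text{and}\qquad\Psi=O(T^{1-a/3}).$$

The sequence $X$ takes at most $k+1=o(T)$ values. Hence at least half of the periods in $[T/2,T]$ have $|w_t|=\Omega(T/(k+1))$, and

$$\Psi=\Omega\Big(\min\Big\{\frac{T^{3-a}}{(k+1)^2},\ \frac{T^2}{k+1}\Big\}\Big).$$

The second entry is at least of order $T$, so the bound on $\Psi$ must apply to the first. This gives $k=\Omega(T^{1-a/3})$. □
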